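# A Product Formula for the Idle Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara's lifting theorem states that a position-symmetric class of $k$-labelled patterns generated with auxiliary gluing contains every member of its $(k+1)$-label idle lift, read at any $k$ labels. We give a simpler proof by writing the idle lift down explicitly: it is the gluing product of $k+1$ copies of the class, one for each omitted label. For this product, the conclusion of the theorem is a single identity. That conclusion in turn shows that the product is closed under the operations defining the lift. The proof never decomposes a pattern or inspects how it was built. The product formula also gives the release lemma without a further induction, and identifies the type of a $(k+1)$-tuple with a $k$-tuple type together with its sift.

## 1 Introduction

### 1.1 Background and Motivation

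The folklore Weisfeiler–Leman test on $k$-tuples ($k$-FWL) separates the same graphs as the oblivious test on $(k+1)$-tuples [3, 6]. Maehara [7] explains this saving of one coordinate through the patterns whose homomorphisms the tests count. His lifting theorem [7, Theorem 4.1] shows, for any pattern vocabulary with a position-symmetric closure, that an extra label can be traded for one operation, *auxiliary gluing*.

The obstacle to a direct proof is ordinary gluing. Forgetting a label does not commute with gluing, because the operands must still be joined at the forgotten vertex. The proof in [7, Appendix D] therefore looks inside the construction of a pattern. It breaks the pattern into pieces, deletes a blank vertex from each, applies an induction hypothesis inside the pieces, and sorts and reassembles the results. Related translations between query languages also combine a recursion with a sorting step (Appendix A).

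We work with whole classes instead. Under gluing, labelled patterns form a commutative monoid, and in such a monoid a product of submonoids is again a submonoid. For the right product, closure under gluing is thus automatic.

### 1.2 Contributions

**A proof without decomposition.** We prove the lifting theorem at full strength, as a statement about labelled graphs with repeated labels allowed (Theorem 3.2). The proof uses only the definitions. We retain one ingredient of the earlier proof, the reassembly identity [7, Equation (18)], and reprove it as (3) below. Table 1 shows what happens to the other steps.

Table 1: The two proofs of the lifting theorem.

| Step in [7, Appendix D] | In this paper |
|---|---|
| Induction hypothesis applied beneath nested gluings and permutations | Conclusion proved outright for the product; minimality of the lift used once |
| Decomposition into two kinds of pieces, each with a designated blank position | Not needed |
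| Release of the pieces, in two cases | Not needed |
| Grouping and reordering of the releases | Absorbed in the product of $k+1$ fixed submonoids |
| Reassembly identity | Retained |

**An explicit description of the lift.** The same argument proves more than the lifting theorem: it gives the formula (4) for the idle lift. Besides equality of expressive power (Corollary 3.3), we derive a tuple-level refinement (Corollary 3.6) and the release lemma (Corollary 3.7). The latter takes a second induction and case analysis in [7].

## 2 Preliminaries

### 2.1 Graphs and Homomorphisms

Graphs are finite and simple, $[n]=\{1,\dots,n\}$, and $k\ge2$ is fixed. Replacing entry $i$ of a tuple $\boldsymbol u$ by $w$ gives $\boldsymbol u[i\leftarrow w]$.

An *$n$-labelled pattern* is a graph in which each label of $[n]$ is placed on a vertex. A vertex may carry several labels. Patterns are taken up to label-preserving isomorphism.

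The number of homomorphisms from the underlying graph of $F$ to $G$ is $\hom(F,G)$. The number that send each label $i$ to $u_i$ is $\hom(F,(G,\boldsymbol u))$. We write $G\equiv_{\mathcal F}H$ when $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. Following Roberson [9], a graph class $\mathcal D$ is *homomorphism-distinguishing closed* when each graph outside it has different counts on some pair $G\equiv_{\mathcal D}H$. The least such class containing the underlying graphs of $\mathcal F$ is $\mathrm{cl}(\mathcal F)$.

### 2.2 Pattern Closures and the Idle Lift

We recall the operations of [7].

- The *gluing* $Q\odot R$ is the disjoint union of $Q$ and $R$ with equally labelled vertices merged. Its unit $I$ has one isolated vertex per label.
- The *series composition* $Q\triangleright P$ takes a graph $P$ with in-labels and out-labels, attaches $Q$ along the out-labels, and keeps the in-labels. We need one instance explicitly: $F\triangleright J^m$ is $F$ with label $m$ moved to a new isolated vertex.
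- The *auxiliary gluing* $\circledast(Q_1,\dots,Q_k)$ of $k$-labelled patterns replaces label $i$ of $Q_i$ by a symbol $*$, merges equally labelled vertices across all operands, and erases the symbol $*$.

Parallel edges are merged. A result with a loop is discarded in [7]; we denote every such result by $0$. No operation removes a loop, so $0$ is absorbing, and we may adjoin it to every class without changing the other members. The operations are then total, and the $n$-labelled patterns form a commutative monoid under $\odot$. We ignore $0$ when counting homomorphisms.

Fix any set $\mathcal P$ of graphs with $k$ in-labels and $k$ out-labels. Let $\mathcal L_k=\langle\mathcal P\rangle_{\triangleright,\odot,\circledast}$ be the class generated from $I$ by $\odot$, $\circledast$, and series composition with members of $\mathcal P$. It is *position-symmetric* when permuting labels maps it into itself.

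The *idle extension* of a $k$-labelled pattern adds an isolated vertex labelled $k+1$. The *idle lift* $\mathcal L_{k+1}$ is the smallest class that contains the idle extensions of the members of $\mathcal L_k$ and is closed under gluing, label permutations, and $F\mapsto F\triangleright J^m$ for all $m\in[k+1]$.

## 3 The Idle Lift as a Product

### 3.1 Placing and Reading

A *frame* is a tuple $\boldsymbol a=(a_1,\dots,a_k)$ of distinct elements of $[k+1]$. It *omits* exactly one element $m$. A frame gives a map in each direction between $k$-labelled patterns $Q$ and $(k+1)$-labelled patterns $F$.

- *Placing*: $Q^{\boldsymbol a}$ renames each label $j$ as $a_j$ and adds an isolated vertex labelled $m$.
- *Reading*: $F|_{\boldsymbol a}$ erases label $m$, keeping its vertex, and renames each label $a_j$ as $j$.

Thus $Q^{(1,\dots,k)}$ is the idle extension of $Q$, and the readings of $F$ are its $k$-subtuples, in every order.

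**Lemma 3.1.** *If the frame $\boldsymbol a$ omits $m$, then*

$$I^{\boldsymbol a}=I,\qquad (Q\odot R)^{\boldsymbol a}=Q^{\boldsymbol a}\odot R^{\boldsymbol a},\tag{1}$$

$$F\triangleright J^m=(F|_{\boldsymbol a})^{\boldsymbol a},\tag{2}$$

$$\Big(Q_0^{\boldsymbol a}\odot Q_1^{\boldsymbol a[1\leftarrow m]}\odot\cdots\odot Q_k^{\boldsymbol a[k\leftarrow m]}\Big)\Big|_{\boldsymbol a}=Q_0\odot\circledast(Q_1,\dots,Q_k).\tag{3}$$

*Proof.* In (1), gluing merges the two added vertices into one. Both sides of (2) move label $m$ to a new isolated vertex.

For (3), write $j$ for label $a_j$ and $*$ for label $m$. Each isolated vertex added by placing is absorbed into an equally labelled vertex of $Q_0$ or $Q_1$. Both sides are therefore the disjoint union of $Q_0,\dots,Q_k$, with label $i$ of $Q_i$ replaced by $*$ for $i\in[k]$, equally labelled vertices merged, and $*$ erased. □

### 3.2 The Lifting Theorem

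Suppose that $\mathcal L_k$ is position-symmetric. For $m\in[k+1]$, choose a frame $\boldsymbol a$ omitting $m$ and put

$$\mathcal E_m=\{Q^{\boldsymbol a}:Q\in\mathcal L_k\}.$$

Two frames omitting $m$ differ only in order, so by symmetry every choice gives the same class. For classes of patterns, write $\mathcal A\odot\mathcal B=\{A\odot B:A\in\mathcal A,\ B\in\mathcal B\}$.

Items 1 and 2 below are [7, Theorem 4.1]. Item 3 is the product formula.

**Theorem 3.2.** *The class $\mathcal L_k$ and its idle lift $\mathcal L_{k+1}$ satisfy the following.*

1. *$\mathcal L_{k+1}$ contains the idle extension of each $Q\in\mathcal L_k$.*
2. *When $\mathcal L_k$ is position-symmetric, $F|_{\boldsymbol a}\in\mathcal L_k$ for all $F\in\mathcal L_{k+1}$ and all frames $\boldsymbol a$.*
3. *Under the same hypothesis,*

$$\mathcal L_{k+1}=\mathcal E_1\odot\cdots\odot\mathcal E_{k+1}.\tag{4}$$

*Proof.* Item 1 is part of the definition of the lift. Let $\mathcal N$ be the product in (4).

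*Every reading of $\mathcal N$ lies in $\mathcal L_k$.* Let $\boldsymbol a$ omit $m$. The frames $\boldsymbol a,\boldsymbol a[1\leftarrow m],\dots,\boldsymbol a[k\leftarrow m]$ omit $m,a_1,\dots,a_k$, that is, each label once. So each $F\in\mathcal N$ is the bracket in (3) for some $Q_0,\dots,Q_k\in\mathcal L_k$, and (3) gives $F|_{\boldsymbol a}\in\mathcal L_k$.

*$\mathcal N$ is the idle lift.* Each $\mathcal E_m$ is a submonoid by (1). Hence $\mathcal N$ is closed under gluing and contains every $\mathcal E_m$, including the class $\mathcal E_{k+1}$ of idle extensions. A label permutation only permutes the factors $\mathcal E_m$, so it preserves $\mathcal N$. For $F\in\mathcal N$, equation (2) and the previous paragraph give

$$F\triangleright J^m=(F|_{\boldsymbol a})^{\boldsymbol a}\in\mathcal E_m\subseteq\mathcal N.$$

Minimality of the lift yields $\mathcal L_{k+1}\subseteq\mathcal N$, which proves item 2. Members of $\mathcal N$ are gluings of permuted idle extensions, so equality holds. □

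We recover [7, Corollary 4.2].

**Corollary 3.3.** *For position-symmetric $\mathcal L_k$, the relations $\equiv_{\mathcal L_k}$ and $\equiv_{\mathcal L_{k+1}}$ coincide, and $\mathrm{cl}(\mathcal L_k)=\mathrm{cl}(\mathcal L_{k+1})$.*

*Proof.* The two classes have the same underlying graphs up to one isolated vertex; details are in Appendix B. □

**Example 3.4** (Triangles)**.** For $k=2$, formula (4) says that a member of the lift is a triangle on the three labels with each side replaced by a member of $\mathcal L_2$. Forgetting a corner puts two sides in series and the third in parallel with them. If $M_i$ is the matrix of labelled counts of $Q_i$ in a host, the pattern in (3) has count matrix $M_0\circ(M_2M_1)$, where $\circ$ is the entrywise product.

**Remark 3.5** (Auxiliary gluing is necessary)**.** The proof never mentions $\mathcal P$. It applies to every position-symmetric submonoid $\mathcal L$ of $k$-labelled patterns that is closed under $\circledast$. Conversely, suppose that all readings of the idle lift of a submonoid $\mathcal L$ lie in $\mathcal L$. Then (3) with $Q_0=I$ shows that $\mathcal L$ is closed under $\circledast$.

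### 3.3 Sifts and Releases

For $n\in\{k,k+1\}$ and $\boldsymbol v\in V(G)^n$, let the *type* $\tau_n(G,\boldsymbol v)$ be the function $F\mapsto\hom(F,(G,\boldsymbol v))$ on $\mathcal L_n$. The next statement matches the factors of (4) with the data that $k$-FWL inspects at a vertex $w$: the current tuple and its *sift*, the list of its $k$ substitutions by $w$.

**Corollary 3.6** (Sift)**.** *For position-symmetric $\mathcal L_k$, the type $\tau_{k+1}(G,(\boldsymbol u,w))$ and the list*

$$\tau_k(G,\boldsymbol u),\quad\tau_k(G,\boldsymbol u[1\leftarrow w]),\quad\dots,\quad\tau_k(G,\boldsymbol u[k\leftarrow w])$$

*determine each other, by rules independent of $G$.*

*Proof.* Counts multiply over the factors of (4); see Appendix B. □

A label is *blank* when its vertex is isolated and carries no other label. Deleting that vertex is called *release* in [7]. The following is [7, Lemma D.2].

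**Corollary 3.7** (Release)**.** *For position-symmetric $\mathcal L_k$, every $F\in\mathcal L_{k+1}$ with blank label $m$ lies in $\mathcal E_m$. Equivalently, its release at $m$ lies in $\mathcal L_k$.*

*Proof.* Every factor of $F$ in (4) already lies in $\mathcal E_m$; see Appendix B. □

## 4 Conclusion

The idle lift of a position-symmetric pattern closure is a product of $k+1$ copies of that closure. Auxiliary gluing sends each reading of the product back into the closure, so the operations $J^m$ create nothing outside the product. This is the whole proof of the lifting theorem.

The argument needs auxiliary gluing for arbitrary operands, which suggests a question about its local variant.

**Problem 4.1.** *The restricted auxiliary gluing of [7, Appendix F.5] requires the auxiliary vertex to equal or neighbour a labelled vertex. Do its pattern closures have a natural $(k+1)$-label lift with a description like (4)?*

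## A Related Work

### A.1 The lifting theorem and the WL hierarchy

The lifting theorem, its corollary on expressive power, and the release lemma are due to Maehara [7], whose proof is the closest to ours. Identity (3) is his reassembly identity in different notation, and (2) underlies his treatment of pieces ending in $J^m$. He factorises one pattern at a time inside an induction. We define the product class first, prove the conclusion for it, and only then compare it with the lift.

The equivalence of the two Weisfeiler–Leman variants follows from their logical characterisation [3], and Grohe [6] gives a direct proof. These results concern the colourings themselves, whereas Theorem 3.2 concerns membership of patterns over a general vocabulary.

### A.2 Bounded-variable query languages

Eliminating a variable by composing relations of smaller arity goes back to the translation of three-variable logic into the calculus of relations [10]. Brijder, Gyssens, and Van den Bussche [2, Theorem 6 and Corollary 8] prove an analogue for every arity over commutative semirings. Their normal form is a union of selections of joins. It is established by structural induction, and the projection step sorts an arbitrary number of factors by their attributes. Nakamura and Uezato [8, Section 4.1] treat full first-order logic by a recursive translation that sorts conjuncts by a missing variable.

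The idea of a normal form built from pieces of smaller arity belongs to this line of work. Formula (4) is a counterpart for patterns, with exactly $k+1$ factors, that holds up to labelled isomorphism.

### A.3 Graph algebras

Gluing, renaming, and forgetting labels are standard operations on graphs with sources [4]. An operation of the same shape as $\circledast$ occurs as generalised series composition in the work of Arnborg, Courcelle, Proskurowski, and Seese [1] on graphs of bounded treewidth; see also [5]. None of the results discussed in this appendix is used in our proofs.

## B Consequences of the Product Formula

*Proof of Corollary 3.3.* We use the cancellation argument of [7]. Reading leaves the underlying graph unchanged, so by item 2 of Theorem 3.2, $G\equiv_{\mathcal L_k}H$ implies $G\equiv_{\mathcal L_{k+1}}H$.

Now assume $G\equiv_{\mathcal L_{k+1}}H$. The unit of $\mathcal L_{k+1}$ has $|V(G)|^{k+1}$ homomorphisms to $G$, so the hosts have a common order $n$. If $n=0$, they are equal. Otherwise, the idle extension of $Q\in\mathcal L_k$ gives $n\hom(Q,G)=n\hom(Q,H)$, and we divide by $n$.

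For the closures, let $\mathcal D$ be a homomorphism-distinguishing closed class containing the underlying graphs of one of the two classes. A graph outside $\mathcal D$ separates some pair $G\equiv_{\mathcal D}H$. That pair is indistinguishable over both classes, so the graph underlies no member of either. Thus the two classes have the same closed superclasses, and hence the same closure. □

*Proof of Corollary 3.6.* Take $\boldsymbol a=(1,\dots,k)$ and $m=k+1$. By (4), the members $F$ of $\mathcal L_{k+1}$ are exactly the brackets in (3) with $Q_0,\dots,Q_k\in\mathcal L_k$. Once the images of all labels are fixed, the factors map independently, so

$$\hom(F,(G,(\boldsymbol u,w)))=\hom(Q_0,(G,\boldsymbol u))\prod_{i=1}^k\hom(Q_i,(G,\boldsymbol u[i\leftarrow w])).$$

Hence the list determines the type. Setting all but one of the $Q_i$ equal to $I$ recovers each entry of the list from the type. □

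*Proof of Corollary 3.7.* Choose a frame $\boldsymbol a$ omitting $m$, and use (4) to write $F$ as the bracket in (3). An edge or a second label at the vertex labelled $m$ would survive gluing, so $m$ is blank in every factor. In $Q_i^{\boldsymbol a[i\leftarrow m]}$, label $a_i$ is blank as well. Exchanging two blank labels does not change a pattern, so this factor equals $Q_i^{\boldsymbol a}$. By (1),

$$F=(Q_0\odot Q_1\odot\cdots\odot Q_k)^{\boldsymbol a}\in\mathcal E_m.\qquad\square$$
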